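# Calibration under Stereotype Fairness: A Possibility Theorem and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni Navon, Reingold and Shen call a predictor fair with respect to a stereotype when the two have small covariance. Scores made fair in this way are usually not calibrated, and standard recalibration can bring the whole disparity back. We ask whether fair scores can be turned into probabilities, and at what cost. We show that every informative predictor with the correct mean, once shrunk by its squared correlation with the outcome, can be calibrated exactly by adding mean-zero noise. This preserves demographic parity and equal opportunity for all stereotypes at once, without evaluating any of them. A predictor with Brier skill $R$ keeps skill at least $\frac{27}{32}R^2$ when $R\le\frac89$, and at least $1-\sqrt{1-R}$ when $R\ge\frac89$. This curve is optimal at every point and for every base rate, even if there is one known stereotype and retraining is allowed. We also determine, up to constants, how the worst-case price falls as the outcome becomes easier to predict.

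## 1 Introduction

A score used in hiring or admissions is often expected to do two things. It should not track stereotypes, and it should mean what it says: of the applicants scored 0.7, about 70% should succeed. Livni Navon et al. (2025) formalize the first expectation by bounding the covariance between the score and each of a family of *stereotype predictors*. One of their reasons for using covariance is that the numerical score is meant to enter decisions directly. The same reason calls for the second expectation, calibration.

Their post-processing algorithms do not aim at calibration, and the obvious repair fails. Recalibration applies a nonlinear map to the score, and zero covariance does not survive nonlinear maps. Moreover, a group may have many stereotypes, and whoever recalibrates a model may not know which of them it was corrected for.

This paper studies the resulting question: *how much of the accuracy of a stereotype-fair predictor can be kept by a predictor that is both fair and calibrated?*

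### 1.1 Our Contributions

**Neutral Recalibration:** We consider randomized calibrated scores whose expectation is an affine function of the original score. They multiply every stereotype covariance by the same factor.

**A Guide to the Price of Calibration:** We answer three questions.

- *How much accuracy can always be kept?* We prove the curve in the abstract (Theorem 5.1 and Corollary 5.2). It does not depend on the number of stereotypes.
- *Does knowing the stereotype help?* In the worst case it does not. One stereotype makes the curve tight against all calibrated predictors (Theorem 5.3).
- *When is the price only a constant factor?* If some classifier, however unfair, has covariance $\delta$ with the outcome, an $\Omega(\delta)$ fraction of the skill can be kept. This order is optimal (Theorem 5.4).

**Post-Processing Algorithm:** The optimal curve is achieved by an algorithm with at most five output values. On a finite sample, estimation error affects its calibration and accuracy but never its fairness.

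## 2 Related Work

**Calibration and Fairness** Kleinberg et al. (2016) and Pleiss et al. (2017) show that calibration within groups conflicts with balanced errors. Livni Navon et al. (2025) prove an analogue for multiaccuracy and stereotypes. We require calibration only over the whole population. Elzayn & Goldin (2026) also work with this notion, and relate the fairness violations of a calibrated score to its error. To our knowledge, the accuracy lost by adding calibration to covariance constraints has not been determined before.

The closest work is Reich & Vijaykumar (2021). They build calibrated scores whose decisions at a given threshold have equal error rates for known groups. Their observation that a classifier yields a two-valued calibrated score is our baseline, and Section 6.3 adapts their linear program.

**Constraints Compatible with Calibration** Independence from a group, as in Chzhen et al. (2020), survives any map applied to the score. Multiaccuracy can be combined with calibration at no cost in squared error (Gopalan et al., 2023; see Lu et al., 2026, for sample complexity). Covariance constraints have neither property.

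**Information Design** A randomized calibrated predictor is a signal about the outcome, and pooling types in pairs goes back to Rayo & Segal (2010). Saeedi & Shourideh (2020) and Doval & Smolin (2024) study the expected scores that a signal can give to different types, using majorization and completely positive matrices respectively. Theorem 5.1 adds a sharp sufficient condition for such a profile to be attainable, stated in terms of second moments and with no monotonicity assumption.

## 3 Preliminaries

Let $(x,y)\sim\mathcal D$ with $x\in\mathcal X$ and $y\in\{0,1\}$. Write $p^*(x)=\mathbb E[y\mid x]$, $\mu=\mathbb E[y]\in(0,1)$ and $\sigma^2=\mu(1-\mu)$. A predictor is a function $p:\mathcal X\to[0,1]$. A *randomized predictor* $q$ draws a score in $[0,1]$ using $x$ and fresh randomness. It is *calibrated* if $\mathbb E[y\mid q]=q$.

**Definition 3.1** (Livni Navon et al., 2025). *A stereotype predictor for a group $g:\mathcal X\to\{0,1\}$ is a function $p_g:\mathcal X\to[0,1]$ for which $\Pr[g=1\mid p_g]$ increases with $p_g$. With respect to $p_g$, a predictor $q$ has $\alpha$-demographic parity if $|\mathrm{Cov}(q,p_g)|\le\alpha$, and $\alpha$-equal opportunity if $|\mathrm{Cov}(q,p_g\mid y=1)|\le\alpha$.*

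We measure accuracy by the Brier *skill*
$$R(q)=1-\mathbb E[(q-y)^2]/\sigma^2,$$
which is 0 for the constant $\mu$ and 1 for a perfect predictor. For a nonconstant predictor $p$, put
$$r=\frac{\mathrm{Cov}(p,y)}{\sigma^2},\qquad w=\frac{\mathrm{Var}(p)}{\sigma^2},\qquad \rho^2=\frac{r^2}{w}.$$
Here $r=\mathbb E[p\mid y=1]-\mathbb E[p\mid y=0]\le1$, and $\rho^2\le1$ is the squared correlation of $p$ with $y$. Expanding the square gives
$$R(p)=2r-w-(\mathbb E[p]-\mu)^2/\sigma^2.\tag{1}$$

## 4 Recalibrating without Restoring Stereotypes

**Example 4.1.** Take three types with masses $(\frac14,\frac14,\frac12)$, with $p^*=(0.8,0.4,0.5)$ and $p_g=g=(1,1,0)$. The most accurate predictor with exact demographic parity is $p=(0.75,0.35,0.55)$. Its recalibration $\mathbb E[y\mid p]$ equals $p^*$, so the intervention is undone completely.

No deterministic repair is useful here. A calibrated predictor has parity exactly when the group's average score is $\mu=0.55$. The four nontrivial partitions of the types give averages $0.6$, $0.6$, $19/30$ and $0.5$, so only the constant predictor qualifies.

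Now toss a fair coin between the calibrated predictors $(0.8,0.4,0.5)$ and $(0.6,0.4,0.6)$. The result is calibrated, and its expected score is $\mu+\frac34(p-\mu)$. It has exact parity and three quarters of the skill of $p$.

**Definition 4.2** (Neutral Recalibration). *A neutral recalibration of $p$ with slope $c$ is a calibrated randomized predictor $q$ with $\mathbb E[q\mid x]=\mu+c\,(p(x)-\mathbb E[p])$.*

**Claim 4.3.** *Let $q$ be a neutral recalibration of $p$ with slope $c$. Then $R(q)=cr$. For every $s:\mathcal X\to[0,1]$ and every event $F$ of positive probability determined by $(x,y)$,*
$$\mathrm{Cov}(q,s\mid F)=c\,\mathrm{Cov}(p,s\mid F).$$
*Conversely, a calibrated $q$ that is uncorrelated with every $s$ uncorrelated with $p$ is a neutral recalibration of $p$.*

A slope in $[0,1]$ therefore preserves $\alpha$-demographic parity, $\alpha$-equal opportunity, equalized odds and their within-group versions, for all stereotypes simultaneously. All proofs are in the appendices.

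## 5 A Guide to the Price of Calibration

### 5.1 How Much Accuracy Can Always Be Kept?

Suppose $\mathbb E[p]=\mu$. The baseline is to draw a label from $\mathrm{Ber}(p(x))$ and report the outcome rate for that label. This has slope $r$ and skill $r^2$, which can be as small as $(1-\sqrt{1-R(p)})^2$. Our main theorem improves the slope by the factor $\max\{1,r/w\}$, which can be arbitrarily large.

**Theorem 5.1.** *Every predictor $p$ with $\mathbb E[p]=\mu$ and $r>0$ has a neutral recalibration with slope $\max\{r,\rho^2\}$. It depends on $x$ only through $p(x)$ and takes at most five values.*

The idea is to round $p$ without bias to three levels $\{0,m,1\}$ and then shrink. For a suitable $m$, the lowest shrunken score is not too low and the highest is not too high. Such a score can be calibrated by mean-zero noise. The main step is to show that one $m$ works for both ends.

Define $\Phi(R)=0$ for $R\le0$, and
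$$\Phi(R)=\begin{cases}\frac{27}{32}R^2,&0\le R\le\frac89,\\[2pt]1-\sqrt{1-R},&\frac89\le R\le1.\end{cases}$$

**Corollary 5.2.** *The predictor $q$ of Theorem 5.1 satisfies $R(q)\ge\Phi(R(p))$.*

If $p$ has the wrong mean, we first replace it by
$$\tilde p=\mu+\kappa(p-\mathbb E[p]),\qquad \kappa=\min\Big\{\frac{\mu}{\mathbb E[p]},\frac{1-\mu}{1-\mathbb E[p]}\Big\}\le1.\tag{2}$$
This predictor lies in $[0,1]$ and is at least as fair as $p$. The guarantee then refers to $R(\tilde p)$. Appendix B shows that Corollary 5.2 fails without the assumption on the mean.

> A fair predictor can be calibrated without knowing which stereotypes it is fair to. Randomization may be necessary.

### 5.2 Does Knowing the Stereotype Help?

A practitioner who knows the stereotype and can retrain on all features faces only one fairness constraint. In the worst case this freedom gains nothing.

**Theorem 5.3.** *Fix $\mu,R\in(0,1)$ and $\varepsilon>0$, and let "fair" mean either $0$-demographic parity or $0$-equal opportunity. There is a distribution with base rate $\mu$, together with a group and one stereotype predictor for it, such that:*

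1. *some fair predictor $p$ has $\mathbb E[p]=\mu$ and $R(p)\ge R$;*
2. *every fair, calibrated, randomized predictor $q$ has $R(q)\le\Phi(R)+\varepsilon$.*

In the construction, $p$ achieves fairness by scoring a few individuals below everyone's true probability. A calibrated predictor cannot do this, so it must shrink all scores to remain fair.

The same construction shows that the slope in Theorem 5.1 is optimal. For demographic parity with $\mu\to0$, the stereotype can be the group indicator itself, so $\Phi$ is also the exact worst case for ordinary group parity.

> In the worst case, calibration squares a small skill, up to the factor $27/32$. It turns a normalized squared error $\varepsilon\le1/9$ into $\sqrt\varepsilon$.

### 5.3 When Is the Price Only a Constant Factor?

A fair predictor may be weak because the outcome is hard to predict, or because the constraints are demanding. The quadratic loss requires the first cause. Let
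$$\delta=\max_{h:\mathcal X\to\{0,1\}}\mathrm{Cov}(h,y)=\tfrac12\,\mathbb E|p^*-\mu|.$$

**Theorem 5.4.** *Every predictor $p$ with finite range and $R(p)>0$, whatever its mean, has a neutral recalibration $q$ with slope in $(0,1]$ and*
$$R(q)\ge\frac{\delta}{32}\,R(p).$$
*Conversely, for either fairness notion and every $\delta\in(0,\frac14)$, there are instances with one stereotype and a fair $p$ in which every fair calibrated $q$ has $R(q)\le4\delta R(p)$. In these instances $R(p)>0$ can be arbitrarily small.*

The proof repairs each miscalibrated level by giving the same score to randomly chosen individuals with high or low outcome rates. A classifier selects those individuals. A last coin toss cancels the classifier's effect on everyone's expected score.

Access to $p^*$ is not required. Given any classifier $h$, apply the theorem with $(p(x),h(x))$ in place of $x$. The guarantee then holds with $\mathrm{Cov}(h,y)$ in place of $\delta$.

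> An accurate but unfair model can help calibrate a fair one without adding any covariance with a stereotype.

## 6 Post-Processing for Calibration

### 6.1 Three-Level Rounding

Theorem 5.1 rests on two lemmas. Write $u_+=\max\{u,0\}$.

**Lemma 6.1** (Middle Level). *Suppose $\mathbb E[p]=\mu$ and $0<w<r$, and let $c=\rho^2$. There is $m\in(0,1)$ such that*
$$\mathbb E\big[(m-p)_+\,(y-(1-c)\mu)\big]\le0\le\mathbb E\big[(p-m)_+\,(y-(1-c)\mu-c)\big].\tag{3}$$

**Lemma 6.2** (Reveal or Pool). *Let $Q$ be a randomized predictor with mean $\mu$ and finitely many values $Q_i$. Put $e_i=\mathbb E[(y-Q)\mathbf 1(Q=Q_i)]$, and suppose $Q_i<Q_j$ whenever $e_i<0<e_j$. Then a calibrated $q$ with $\mathbb E[q\mid Q]=Q$ can be generated from $Q$ and fresh randomness.*

Lemma 6.2 is a small variant of known ideas. It applies the information-withholding coin of Pleiss et al. (2017) within pairs of levels, and it is closely related to the majorization criterion of Saeedi & Shourideh (2020).

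---

**Algorithm 1:** Neutral Recalibration (input: $p$ with $\mathbb E[p]=\mu$ and $r>0$)

1. If $w\ge r$, draw $P\sim\mathrm{Ber}(p(x))$, output $\mu+r(P-\mu)$ and stop.
2. Set $c=\rho^2$ and find $m$ satisfying (3).
3. Round $p(x)$ to one of its two neighbors $P\in\{0,m,1\}$, so that $\mathbb E[P\mid x]=p(x)$.
4. Apply Lemma 6.2 to $Q=\mu+c(P-\mu)$ and output the result.

---

### 6.2 Working from Samples

Given $n$ independent labeled samples, apply (2) and Algorithm 1 with all expectations replaced by sample averages. If the sample covariance of $p$ and $y$ is not positive, output the sample base rate.

**Lemma 6.3.** *For every sample, $\mathbb E[q\mid x]$ is affine in $p(x)$ with slope in $[0,1]$, so no stereotype covariance grows in absolute value. Suppose also that $\mathbb E[p]=\mu$ and $\varepsilon:=\sqrt{2\ln(2/\zeta)/n}\le\sigma^2/10$. Then, with probability at least $1-\zeta$,*
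$$\mathbb E\big|\mathbb E[y\mid q]-q\big|\le3\varepsilon\quad\text{and}\quad R(q)\ge\Phi(R(p)-\varepsilon')-\varepsilon',\qquad\text{where }\varepsilon'=O(\varepsilon/\sigma^4).$$

### 6.3 Optimal Post-Processing for a Given Distribution

A particular distribution may allow a larger slope than the worst case. Let $p$ take finitely many values $p_i$, with masses $\pi_i$ and outcome rates $z_i$. For a grid size $N$, maximize $c\in[0,1]$ over row-stochastic matrices $(K_{ij})$, $0\le j\le N$, subject to
$$\sum_jK_{ij}\tfrac jN=\mu+c(p_i-\mathbb E[p])\ \ \forall i,\qquad\Big|\sum_i\pi_iK_{ij}\big(z_i-\tfrac jN\big)\Big|\le\tfrac1N\sum_i\pi_iK_{ij}\ \ \forall j.$$
The solution of this linear program preserves fairness exactly and is calibrated to within $1/N$ at every level. Its slope is at least that of any neutral recalibration that uses only $p$ and has slope at most 1. Indeed, rounding such a recalibration to the grid without bias gives a feasible point.

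## 7 Conclusion

Fairness with respect to stereotype predictors is compatible with calibration. For predictors with the correct mean, the worst-case price is exactly $\Phi$, whether there is one known stereotype or an arbitrary unknown family.

**Limitations and Future Work** Identical individuals may receive different scores, which some applications will not accept. Like the covariance definitions themselves, our guarantees concern scores and do not extend to thresholded decisions. Shrinking need not preserve multiaccuracy. The sharp constant in Theorem 5.4 remains open, as does the exact curve for other losses.

## A Proofs for the Possibility Theorem

*Proof of Claim 4.3.* Given $x$, the score $q$ is independent of $y$. So $q$ may be replaced by $\mathbb E[q\mid x]$ in any covariance with a function of $(x,y)$, also conditionally on $F$. This gives the covariance identity.

Calibration gives $\mathbb E[q]=\mu$ and $\mathrm{Cov}(q,y)=\mathrm{Var}(q)$. Hence
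$$R(q)=\mathrm{Cov}(q,y)/\sigma^2\quad\text{for every calibrated }q,\tag{4}$$
and for a neutral recalibration this equals $cr$.

For the converse, let $s$ be the residual of the linear regression of $\mathbb E[q\mid x]$ on $1$ and $p$. It is bounded and uncorrelated with $p$. Applying the hypothesis to an affine rescaling of $s$ gives $\mathrm{Var}(s)=\mathrm{Cov}(q,s)=0$. ∎

*Proof of Lemma 6.1.* Put
$$\beta=r/w>1,\qquad f=\beta(p-\mu),\qquad Y=y-\mu,\qquad a=c(1-\mu),\qquad b=c\mu.$$
Then $\mathbb E[f]=\mathbb E[Y]=0$ and
$$\mathbb E[f^2]=\mathbb E[fY]=c\sigma^2=a\mu=b(1-\mu).$$
Define the continuous functions
$$A(t)=\mathbb E[(f-t)_+(Y-a)],\qquad B(t)=\mathbb E[(t-f)_+(-Y-b)].$$
For $m=\mu+t/\beta$, condition (3) says that $A(t)\ge0$ and $B(t)\ge0$. We find such a $t$ between
$$t_1=\frac{a-\mu}2\qquad\text{and}\qquad t_2=\frac{1-\mu-b}2.$$
We have $t_2-t_1=(1-c)/2\ge0$ and $[t_1,t_2]\subset(-\mu,1-\mu)$. So every $t$ in this interval gives $m\in(0,1)$.

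**Step 1: tail bounds.** Following Scarf (1958), we use $\mathbb E|f-t|\le\sqrt{t^2+\mathbb E[f^2]}$. The right side equals $(\mu+a)/2$ at $t_1$ and $(1-\mu+b)/2$ at $t_2$. Since $u_+=(u+|u|)/2$,
$$\mathbb E(t_1-f)_+\le\frac a2,\qquad \mathbb E(f-t_2)_+\le\frac b2.\tag{5}$$

**Step 2: each condition holds at one endpoint.** Write $(f-t)_+=(f-t)+(t-f)_+$ and use $Y-a\ge-(\mu+a)$. By (5),
$$A(t_1)\ge a(\mu+t_1)-(\mu+a)\frac a2=0.$$
Likewise $(t-f)_+=(t-f)+(f-t)_+$ and $-Y-b\ge-(1-\mu+b)$, so
$$B(t_2)\ge b(1-\mu-t_2)-(1-\mu+b)\frac b2=0.$$

**Step 3: the conditions never fail together.** We have
$$A(t)+B(t)=\mathbb E[fY]-a\,\mathbb E(f-t)_+-b\,\mathbb E(t-f)_+.$$
Using $\mathbb E(t-f)_+=t+\mathbb E(f-t)_+$ and $a+b=c$, this becomes
$$\frac{A(t)+B(t)}c=(1-\mu)(\mu+t)-\mathbb E(t-f)_+=\mu(1-\mu-t)-\mathbb E(f-t)_+.$$
This function is concave in $t$. By (5), it is at least $\mu(1-\mu-a)/2\ge0$ at $t_1$, and at least $(1-\mu)(\mu-b)/2\ge0$ at $t_2$. Therefore $A+B\ge0$ throughout $[t_1,t_2]$.

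If $B(t_1)\ge0$, take $t=t_1$. Otherwise Step 2 shows that $B$ has a zero $t\in(t_1,t_2]$, and Step 3 gives $A(t)\ge0$. ∎

*Proof of Lemma 6.2.* Leave the levels with $e_i=0$ unchanged. If there are other levels, put $M=\sum_j(e_j)_+=\sum_i(-e_i)_+>0$. An individual at such a level picks a partner level $k$ whose residual has the opposite sign, with probability $|e_k|/M$. This divides these individuals into blocks $(i,j)$ with $e_i<0<e_j$.

The total residual of block $(i,j)$ is $e_ie_j/M+e_j|e_i|/M=0$. So $y$ and $Q$ have the same mean $z_{ij}$ on the block. Let $z_i=\mathbb E[y\mid Q=Q_i]$. By hypothesis $z_i<Q_i<Q_j<z_j$, and therefore
$$\theta_{ij}=\frac{Q_j-Q_i}{z_j-z_i}\in(0,1).$$
An individual of level $k$ in this block receives $z_k$ with probability $\theta_{ij}$, and $z_{ij}$ otherwise.

Each output is the outcome rate on the event that produces it, so $q$ is calibrated. On a block, $Q_k-z_{ij}$ and $z_k-z_{ij}$ are mean-zero functions of $k\in\{i,j\}$. They are therefore proportional, with ratio $\theta_{ij}$. The expected output at level $k$ is thus $z_{ij}+\theta_{ij}(z_k-z_{ij})=Q_k$. ∎

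*Proof of Theorem 5.1.* We run Algorithm 1.

If $w\ge r$, then $r\ge\rho^2$. The binary variable $P$ has mean $\mu$, variance $\sigma^2$ and covariance $r\sigma^2$ with $y$. Hence $\mathbb E[y\mid P]=\mu+r(P-\mu)$, which is a neutral recalibration with slope $r$.

If $w<r$, then $\rho^2>r$. The rounding satisfies
$$\Pr[P=0\mid x]=\frac{(m-p)_+}m,\qquad\Pr[P=1\mid x]=\frac{(p-m)_+}{1-m}.$$
By (3), the lowest level of $Q$ has residual at most 0 and the highest has residual at least 0. Lemma 6.2 therefore applies, whatever the sign of the middle residual. It gives a calibrated $q$ with
$$\mathbb E[q\mid x]=\mathbb E[Q\mid x]=\mu+\rho^2(p-\mu).$$
There are three levels and at most two blocks, so there are at most five outputs. ∎

*Proof of Corollary 5.2.* We may assume $R:=R(p)>0$. Put $\theta=w/r$ and $T=\rho^2\le1$, so that $r=\theta T$. By (1), $R=\theta(2-\theta)T$, and hence $\theta\in(0,2)$. Claim 4.3 gives
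$$R(q)\ge r\rho^2=\theta T^2=\frac{R^2}{\theta(2-\theta)^2}.$$
The denominator has maximum $32/27$ at $\theta=2/3$ and decreases on $[2/3,2]$. This proves $R(q)\ge\frac{27}{32}R^2$.

Also, $T\le1$ forces $\theta\ge\theta_0:=1-\sqrt{1-R}$. If $R\ge8/9$, then $\theta_0\ge2/3$. Since $R=\theta_0(2-\theta_0)$, we obtain $R(q)\ge R^2/(\theta_0(2-\theta_0)^2)=\theta_0$. ∎

## B Proofs of Optimality

**Example B.1.** Fix $\mu,T\in(0,1)$, $\theta\in(0,1]$ and $0<\xi\le1-\mu(1-\theta T)$. Put $\eta=T\mu/(1-\mu+T\mu)$ and take three types.

| Type | Mass | $p^*$ | $p$ |
|---|---|---|---|
| 1 | $\eta$ | $1$ | $\mu+\theta(1-\mu)$ |
| 2 | $(1-\eta)(1-\xi)$ | $(1-T)\mu$ | $\mu(1-\theta T)/(1-\xi)$ |
| 3 | $(1-\eta)\xi$ | $(1-T)\mu$ | $0$ |

Here $\mathbb E[p^*]=\mu$ and $\mathrm{Var}(p^*)=T\sigma^2$. Averaging $p$ over types 2 and 3 turns it into $\mu+\theta(p^*-\mu)$. Hence $\mathbb E[p]=\mu$, and the law of total variance gives
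$$r=\theta T,\qquad w=\theta^2T+\frac{(1-\eta)\mu(1-\theta T)^2}{1-\mu}\cdot\frac{\xi}{1-\xi}.\tag{6}$$

Functions of the type form a three-dimensional space. So there is a nonconstant such function $p_g$, with values in $(0,1)$, for which $\mathrm{Cov}(p,p_g)=0$. For equal opportunity, choose it with $\mathrm{Cov}(p,p_g\mid y=1)=0$ instead.

Split each type into members and nonmembers of $g$, with member fraction $p_g$, leaving $p^*$ and $p$ unchanged. Then $\Pr[g=1\mid p_g]=p_g$, so $p_g$ is a stereotype predictor.

**Claim B.2.** *In Example B.1, every fair calibrated randomized predictor $q$ has $\mathbb E[q\mid\mathrm{type}]=\mu+c(p-\mu)$ for some $c\le T$. Consequently $R(q)\le\theta T^2$.*

*Proof.* Given the type, $y$ is independent of $q$. So $\bar q=\mathbb E[q\mid\mathrm{type}]$ satisfies the same fairness constraint as $q$ and has the same covariance with $y$.

Every type has positive probability, also conditionally on $y=1$. Since $p_g$ is nonconstant, the fair functions of the type form a two-dimensional space, which is spanned by $1$ and $p$. As $\mathbb E[q]=\mu$, it follows that $\bar q=\mu+c(p-\mu)$ for some $c$.

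Calibration gives $q=\mathbb E[p^*\mid q]\ge(1-T)\mu$. On type 3 we have $\bar q=(1-c)\mu$, so $c\le T$. By (4) and (6), $R(q)=cr\le\theta T^2$. ∎

*Proof of Theorem 5.3.* Choose $R'\in(R,1)$ with $\Phi(R')\le\Phi(R)+\varepsilon$. Set
$$(\theta,T)=\begin{cases}(2/3,\ 9R'/8),&R'\le8/9,\\(1-\sqrt{1-R'},\ 1),&R'>8/9.\end{cases}$$
In both cases $\theta(2-\theta)T=R'$ and $\theta T^2=\Phi(R')$. Decrease $T$ slightly, so that $T<1$ and still $\theta(2-\theta)T>R$. By (1) and (6), $R(p)\ge R$ for small enough $\xi$. Claim B.2 gives the second assertion. ∎

**The slope is optimal.** For target values $r^2<w\le r$, take $\theta=w/r$ and $T=r^2/w$. As $\xi\to0$, the parameters in (6) tend to $(r,w)$, and no slope exceeds $r^2/w$. For $0<r<w\le1$, take $\theta=1$ and $T=r$. As $\xi$ runs over its range, the normalized variance takes every value in $(r,1]$, and no slope exceeds $r$.

**Ordinary groups.** For demographic parity, take $\xi=\theta T$. Then $p=\mu$ on type 2, so we may let $p_g=g$ be the indicator of types 1 and 3. By (6), $w\to\theta^2T$ as $\mu\to0$, and the proof of Theorem 5.3 applies with $\mu$ small.

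**The assumption on the mean is needed.** Take masses $(\mu,\frac{1-\mu}2,\frac{1-\mu}2)$, with $p^*=(1,0,0)$ and $p=(1,\sqrt\mu/2,0)$. Then $R(p)=7/8$ and $\mathbb E[p]\ge\sqrt\mu/4$. Choose $p_g$ for demographic parity as above. A fair calibrated $q$ has type averages $\mu+c(p-\mathbb E[p])$, and nonnegativity on type 3 forces $c\le4\sqrt\mu$. Thus $R(q)\le4\sqrt\mu$, which tends to 0 with $\mu$.

## C Proof of Theorem 5.4

Put $U=p-\mathbb E[p]$, $Y=y-\mu$, $\tau=r\sigma^2>0$ and $v=w\sigma^2$. Let $h=\mathbf 1(p^*>\mu)$ and $\eta=\Pr[h=1]$. Since $\tau=\mathbb E[p(p^*-\mu)]$ and $\delta=\mathrm{Cov}(h,y)$, we have $\tau\le\delta\le\frac14$.

The variable $Z=\mathbb E[Y\mid h]$ equals $a=\delta/\eta$ when $h=1$, and $-b=-\delta/(1-\eta)$ when $h=0$. Thus $a,b\ge\delta$ and $\mathbb E[Z^2]\ge4\delta^2$. Set
$$t=\frac\delta5\min\Big\{1,\frac\tau v\Big\},\qquad e(u)=\mathbb E[Y\mid U=u]-tu,$$
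where $u$ ranges over the values of $U$ with positive probability. Then $\mathbb E[e(U)]=0$ and $|e|\le\frac{21}{20}$. Since $\mathbb E|U|\le\frac12$,
$$\mathbb E[e(U)_+]=\mathbb E[(-e(U))_+]=\tfrac12\,\mathbb E|e(U)|\le\delta+\tfrac t4\le\tfrac{21}{20}\delta.\tag{7}$$

**Step 1: a calibrated score.** Each individual receives a centered score $W$ in one of three mutually exclusive ways.

1. *Own level.* With probability $\frac13$, set $W=tU(x)$.
2. *Donation.* For each $u$ with $e(u)\ne0$, give the score $tu$ to an additional mass $d_u$ of individuals. If $e(u)>0$, select them uniformly from $\{h=0\}$. If $e(u)<0$, select them uniformly from $\{h=1\}$. The masses in these two cases are
$$d_u=\frac{\Pr[U=u]\,|e(u)|}{3(b+tu)}\qquad\text{and}\qquad d_u=\frac{\Pr[U=u]\,|e(u)|}{3(a-tu)}.$$
3. *Remainder.* On the remaining event, set $W$ equal to the mean $z$ of $Y$ on that event.

We have $b+tu\ge\frac45b$ and $a-tu\ge\frac45a$. By (7), each individual donates with probability at most $\frac5{12\delta}\cdot\frac{21}{20}\delta=\frac7{16}$. So the scheme is well defined, and the remainder has mass $d_{\rm rem}\ge\frac{11}{48}$.

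The own-level residual at $u$ is $\frac13\Pr[U=u]e(u)$, and the donors cancel it exactly. Hence $\mu+W$ is calibrated. In particular it lies in $[0,1]$.

**Step 2: its variance is small.** Since $d_u\le\frac7{16\delta}\Pr[U=u]$,
$$D:=\sum_ud_u(tu)^2\le\frac{7t^2v}{16\delta}.$$
From $\mathbb E[W]=\mathbb E[U]=0$ we get $d_{\rm rem}z=-\sum_ud_utu$. Cauchy–Schwarz then gives $d_{\rm rem}z^2\le D\sum_ud_u/d_{\rm rem}\le2D$. Using $\delta\le\frac14$ and the choice of $t$,
$$\mathbb E[W^2]\le\frac{t^2v}3+3D\le\Big(\frac1{12}+\frac{21}{16}\Big)\frac{t^2v}\delta\le\frac{5t^2v}{3\delta}\le\frac{t\tau}3.\tag{8}$$

**Step 3: cancelling the classifier.** The donation and remainder probabilities depend on $x$ only through $h$. Every mean-zero function of $h$ is a multiple of $Z$, so
$$\mathbb E[W\mid x]=\tfrac t3U-\lambda Z$$
for some $\lambda$. Multiply by $Y$ and take expectations. Calibration gives $\mathbb E[WY]=\mathbb E[W^2]$, and therefore
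$$\lambda\,\mathbb E[Z^2]=\frac{t\tau}3-\mathbb E[W^2].$$
By (8), $0\le\lambda\le t\tau/(12\delta^2)\le\frac1{60}$.

Output $\mu+W$ with probability $1/(1+\lambda)$, and $\mu+Z$ otherwise. A random choice between calibrated predictors is calibrated, and the terms in $Z$ cancel in expectation. This is a neutral recalibration with slope $c=t/(3(1+\lambda))\in(0,1]$. Hence
$$R(q)=cr\ge\frac\delta{16}\min\{r,\rho^2\}\ge\frac\delta{32}R(p),$$
because (1) gives $R(p)\le2r-w\le\min\{2r,\rho^2\}$.

**The converse.** Take Example B.1 with $\mu=\frac12$. Then $\delta=T/(2(1+T))$, which takes every value in $(0,\frac14)$, and $T\le4\delta$. For $\theta<1$ and small $\xi$, (1) and (6) give $\theta T\le R(p)\le2\theta T$. By Claim B.2, $R(q)\le\theta T^2\le4\delta R(p)$. Taking $\theta$ small makes $R(p)$ arbitrarily small. ∎

## D Proof of Lemma 6.3

The map (2) is affine with slope in $[0,1]$, and the rounding is unbiased at every point of $[0,1]$. The identity $\mathbb E[q\mid Q]=Q$ is a property of the fitted transition probabilities, so it holds under any distribution. (A level with sample mass zero is left unchanged.) This proves the first assertion.

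We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): with probability at least $1-\zeta$, the empirical distribution function of a real variable is uniformly within $\sqrt{\ln(2/\zeta)/(2n)}=\varepsilon/2$ of the true one. Apply it to $2y+p$. Every event $\{y=k,\ p\in I\}$, with $I$ an interval, is then estimated to within $\varepsilon$. Integrating over superlevel sets, the same holds for $\mathbb E[\mathbf 1(y=k)\phi(p)]$ for all monotone or unimodal $\phi:[0,1]\to[0,1]$ simultaneously.

The probability of rounding to a level $j$ is such a function of $p$. So each $\pi_{jk}=\Pr[\text{level }j,\ y=k]$ is estimated to within $\varepsilon$. Let $K(z\mid j)$ be the probability of output $z$ at level $j$. Then
$$\mathbb E[(y-z)\mathbf 1(q=z)]=\sum_jK(z\mid j)\big((1-z)\pi_{j1}-z\pi_{j0}\big).$$
The sample version of this quantity is zero, so its absolute value is at most $\varepsilon\sum_jK(z\mid j)$. There are at most three levels, and summing over $z$ gives the calibration bound.

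On the same event, the sample means of $y$ and $p$ are within $\varepsilon$ and $2\varepsilon$ of $\mu$. Hence $|\tilde p-p|\le1-\kappa=O(\varepsilon/\sigma^2)$. The sample squared errors of $p$ and $q$ are within $2\varepsilon$ and $6\varepsilon$ of their true values, and the sample variance of $y$ is within $\varepsilon$ of $\sigma^2$.

It follows that $p$ and $\tilde p$ have sample skill at least $R(p)-\varepsilon'$, and that the true and sample skills of $q$ differ by at most $\varepsilon'$, for some $\varepsilon'=O(\varepsilon/\sigma^4)$. If the sample covariance is positive, Corollary 5.2 applied to the sample distribution finishes the proof. Otherwise $p$ has sample skill at most 0, so $\Phi(R(p)-\varepsilon')=0$, and the constant output meets the bound. ∎
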